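# On the energy landscape of symmetric quantum signal processing for random targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase factors of symmetric quantum signal processing are often computed by minimizing a non-convex cost from a fixed initial guess $\Phi^0$. Wang, Dong and Lin justified this for targets $f$ of degree $d$ with $\|f\|_\infty=O(1/d)$, and asked whether the dependence on $d$ can be removed. We remove it for random targets. Let $f$ be a rescaled polynomial with independent Gaussian values at the Chebyshev nodes. The following hold with probability tending to one as $d\to\infty$. If $\|f\|_\infty\le 1/20$, the cost is strongly convex, with absolute constants, on a convex set containing $\Phi^0$ and the maximal solution, and unprojected gradient descent reduces the error by a factor of four per step. L-BFGS converges under a smaller bound that depends only on its memory. If $\|f\|_\infty\le\alpha$ for any fixed $\alpha<1$, the condition number of the Hessian at the maximal solution is bounded in terms of $\alpha$ alone. From a uniformly random initial guess, in contrast, gradient descent with bounded steps and sufficient decrease needs $\Omega(d)$ iterations.

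## 1 Introduction

A *target* is a real polynomial $f=\sum_k f_kT_k$ of degree at most $d$ and parity $d \bmod 2$, written in the Chebyshev basis. For $\Phi=(\phi_0,\dots,\phi_d)$ and the Pauli matrices $X,Z$, put
$$W=e^{i\arccos(x)X},\qquad U(x,\Phi)=e^{i\phi_0Z}We^{i\phi_1Z}\cdots We^{i\phi_dZ},\qquad g(x,\Phi)=\mathrm{Re}\langle0|U(x,\Phi)|0\rangle .$$
Quantum signal processing (QSP) [2, 3] needs phase factors with $g(\cdot,\Phi)=f$. If $\|f\|_\infty:=\max_{[-1,1]}|f|<1$, they can be chosen in the space $\mathcal V$ of symmetric vectors, those with $\phi_j=\phi_{d-j}$. The method of [4] finds them by minimizing
$$F(\Phi)=\frac1{\tilde d}\sum_{k=1}^{\tilde d}|g(x_k,\Phi)-f(x_k)|^2,\qquad \tilde d=\Big\lceil\frac{d+1}2\Big\rceil,\quad x_k=\cos\frac{(2k-1)\pi}{4\tilde d},$$
starting at $\Phi^0=(\pi/4,0,\dots,0,\pi/4)$.

Wang, Dong and Lin [1] described all global minima of $F$ on $\mathcal V$ and singled out the *maximal solution* $\Phi^*$. For $\|f\|_\infty=O(1/d)$, they proved strong convexity on a small ball containing $\Phi^0$ and $\Phi^*$, and deduced that projected gradient descent converges. They left open whether strong convexity holds for targets of constant norm, and why the unconstrained methods used in practice converge. They also observed that random initial guesses perform poorly. We address these three points for typical targets.

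### 1.1 Main results

Reversing $\Phi$ does not change $g$, so gradient steps preserve symmetry. All Hessians below are those of $F|_{\mathcal V}$ in the Euclidean metric of $\mathbb R^{d+1}$. Passing to the reduced variables of [1] changes eigenvalues by at most a factor of two.

**Definition 1 (Random targets).** A target has *random signs* if the numbers $|f_k|$ are prescribed arbitrarily and the signs of the $f_k$ are independent and uniform. A *random direction* is a target $h$ whose values $h(x_1),\dots,h(x_{\tilde d})$ are independent standard Gaussians.

Equivalently, $h$ has independent centered Gaussian Chebyshev coefficients of variance $2/\tilde d$, or $1/\tilde d$ for the constant term. Write $\sigma(f)=(\sum_kf_k^2)^{1/2}$.

**Theorem 2 (Strong convexity and convergence from $\Phi^0$).** *Let $f$ have random signs, with $\sigma(f)\sqrt{\log(d+1)}\le1/19$. With probability $1-O(d^{-1/2})$, the following hold simultaneously for all targets $\lambda f$ with $|\lambda|\le1$. The target has maxnorm less than one, and there is a compact convex subset of $\mathcal V$, with $\Phi^0$ and $\Phi^*$ in its interior, on which*
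$$\tfrac32\le\lambda_{\min}(\mathrm{Hess}\,F)\le\lambda_{\max}(\mathrm{Hess}\,F)\le\tfrac52 .$$
*For any step sizes $\eta_\ell\in(0,\frac12]$, the iterates $\Phi^{\ell+1}=\Phi^\ell-\eta_\ell\nabla F(\Phi^\ell)$ remain in this set, and*
$$\|\Phi^{\ell+1}-\Phi^*\|_2\le(1-\tfrac32\eta_\ell)\|\Phi^\ell-\Phi^*\|_2 .$$

The construction also covers the quasi-Newton method used in [4]. We run it with unit steps and initial matrix $\frac12I$, the inverse Hessian at $\Phi^0$.

**Corollary 3 (L-BFGS).** *For each $m$ there is $\delta_m>0$ with the following property. If $f$ has random signs and $\sigma(f)\sqrt{\log(d+1)}\le\delta_m$, then with probability $1-O_m(d^{-1/2})$, L-BFGS with memory $m$ converges from $\Phi^0$ to $\Phi^*$, and each step at least halves $\|\nabla F\|_2$.*

For a random direction, the hypothesis becomes a bound on the maxnorm that does not involve $d$.

**Corollary 4 (Targets of constant norm).** *Let $h$ be a random direction. With probability $1-O(d^{-1/2})$, the conclusions of Theorem 2 hold for every multiple $f$ of $h$ with $\|f\|_\infty\le1/20$. With probability $1-O_m(d^{-1/2})$, the conclusion of Corollary 3 holds for every multiple with $\|f\|_\infty\le\delta_m/2$.*

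At the maximal solution itself, the norm need not be small.

**Theorem 5 (Conditioning for every norm below one).** *There is an absolute constant $C$, and for each $\alpha\in(0,1)$ a number $\gamma_\alpha>0$, such that the following holds for a random direction $h$ with probability $1-O_\alpha(d^{-\gamma_\alpha})$. For every multiple $f$ of $h$ with $\|f\|_\infty\le\alpha$,*
$$C^{-1}(1-\alpha)^5\le\lambda_{\min}(\mathrm{Hess}\,F(\Phi^*))\le\lambda_{\max}(\mathrm{Hess}\,F(\Phi^*))\le C(1-\alpha)^{-4}.$$

Hence the local convergence rate of gradient descent, with a suitable step size, is independent of the degree throughout this range.

The last result concerns the initial guess. Let $\|f\|_T^2=\frac1\pi\int_0^\pi f(\cos\theta)^2d\theta$ and $f_{>r}=\sum_{k>r}f_kT_k$.

**Theorem 6 (Random initial guess).** *Fix $\kappa\in(0,1)$, put $\gamma=\kappa^2/60$, and let $d$ be sufficiently large. Choose a symmetric initial guess with independent uniform free phases. With probability at least $1-2e^{-\gamma d}$, every $\Phi\in\mathcal V$ within distance $\gamma\sqrt d$ of it satisfies, for every target,*
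$$F(\Phi)^{1/2}\ge\|f_{>\kappa d}\|_T-e^{-\gamma d}.\tag{1}$$
*If $\|f\|_\infty\le1$, then (1) holds during the first $\gamma^2d/8$ iterations of any gradient descent whose steps satisfy $\eta_\ell\le\frac12$ and decrease $F$ by at least $\frac14\eta_\ell\|\nabla F\|_2^2$.*

The steps in Theorem 2 satisfy this decrease condition. For a random direction, $\|f_{>\kappa d}\|_T^2=(1-\kappa+o(1))F(\Phi^0)$ with high probability. At $\|f\|_\infty=1/20$, the method therefore reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ steps from $\Phi^0$, while a random start needs $\Omega(d)$ steps to get below $\frac12F(\Phi^0)$.

### 1.2 Background and related works

The closest result after [1] is due to Dong, Lin, Ni and Wang [5], who proved that a fixed-point iteration converges when $\sum|f_k|$ is below an absolute constant. For a random direction this requires $\|f\|_\infty=O(\sqrt{\log d/d})$. Iterative methods work well beyond that range in experiments [4, 6, 7], and random Chebyshev coefficients rescaled to a constant maxnorm are used as a benchmark in [7].

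QSP was identified with the $\mathrm{SU}(2)$ nonlinear Fourier transform in [8]. This led to direct algorithms for $\Phi^*$ [9, 10]; see the survey [11]. The $L^2\to\ell^\infty$ Lipschitz estimate of [9] gives a lower bound of order $1/d$ for the Hessian at $\Phi^*$. A bound free of $d$ is an $L^2\to\ell^2$ estimate for the derivative of the inverse transform, and a counterexample to a uniform $L^2\to\ell^2$ Lipschitz bound appears in [12].

Several of our tools are borrowed. The scale $\sigma(f)\sqrt{\log d}$ is that of Salem and Zygmund [13]. The moment bounds combine the trace method for random matrix sums [14] with the Hardy–Littlewood majorant argument for even exponents. Truncating a tree expansion at logarithmic order is familiar from wave kinetic theory [15], and describing the linearized transform by squared eigenfunctions goes back to Kaup [16]. The concentration of random circuits on low frequencies was studied in [18], and the failure of random starts in related circuits is examined in [19].

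### 1.3 Discussion and open questions

Theorems 2 and 5 are average-case results. They do not settle the questions of [1] for every target, or for a given structured target such as an approximation of $\cos(tx)$. They use the fact that, for a random direction, $\|f\|_T$ is smaller than $\|f\|_\infty$ by a factor of order $\sqrt{\log d}$.

For $1/20<\|f\|_\infty<1$ we prove conditioning at $\Phi^*$, but not convergence from $\Phi^0$. We have not optimized $1/20$ or the implied constants, so the probability bounds are informative only for large $d$. Theorem 6 gives a linear lower bound, and we do not know whether a random start needs superpolynomial time.

## 2 Preliminaries

### 2.1 Notation

Put $n=d+1$ and $L=\log n$. We may assume that $d$ is large. The coordinate vectors of $\mathbb R^n$ are $e_0,\dots,e_d$. An unmarked norm is the Euclidean, operator or $L^2$ norm, and $\int$ is the normalized integral over the unit circle. The *frequencies* of a function on the circle are the indices of its nonzero Fourier coefficients.

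Define $c\in\mathcal V$ by $f(\cos\theta)=\sum_{j=0}^dc_je^{i(2j-d)\theta}$. Then
$$\|c\|=\|f\|_T\le\sigma(f)\le\sqrt2\|f\|_T,\qquad \sum_jc_j=\sum_kf_k .$$
Gauss–Chebyshev quadrature gives $F=\|g-f\|_T^2$. In both models of Definition 1, all mixed moments are nonnegative:
$$\mathbb E\,c_{j_1}\cdots c_{j_p}\ge0 .\tag{2}$$
For a random direction, the standard tail bounds for independent Gaussians show that, for fixed $\delta>0$,
$$\|h\|_T\le1+\delta,\qquad\|h\|_\infty\ge\max_k|h(x_k)|\ge(1-\delta)\sqrt{2L},\tag{3}$$
except with probability $O_\delta(1/n)$.

### 2.2 Quantum signal processing as a nonlinear Fourier transform

For $\psi\in\mathbb R^n$, $|z|=1$ and an interval $I\subset\{0,\dots,d\}$, set
$$E_j=\begin{pmatrix}0&z^j\\-z^{-j}&0\end{pmatrix},\qquad P_I=\prod_{j\in I}e^{\psi_jE_j}=\begin{pmatrix}a_I&b_I\\-\bar b_I&\bar a_I\end{pmatrix},\qquad\mu_I=\prod_{j\in I}\cos\psi_j ,$$
with $j$ increasing from left to right. We omit $I$ when it is the whole range, and write $P_{<k}$, $P_{\ge k}$ and so on. These matrices lie in $\mathrm{SU}(2)$. By induction, $b_I$ has frequencies in $I$, and $\bar a_I$ is a polynomial in $z$ of degree at most $d$ with constant term $\mu_I$. Let $G(\psi)\in\mathbb R^n$ be the coefficient vector of $b$.

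For a tuple $j$ of odd length $m$ with increasing rearrangement $j_{(1)}\le\dots\le j_{(m)}$, put $\mathrm{alt}(j)=j_{(1)}-j_{(2)}+\dots+j_{(m)}$.

**Lemma 7.** *The map $G$ commutes with reversal, and*
$$G(\psi)=\sum_{m\text{ odd}}\frac{(-1)^{(m-1)/2}}{m!}\sum_{j_1,\dots,j_m}\psi_{j_1}\cdots\psi_{j_m}\,e_{\mathrm{alt}(j)} .\tag{4}$$
*For $\psi\in\mathcal V$ we have $F(\Phi^0-\psi)=\|G(\psi)-c\|^2$.*

*Proof.* The part of $P$ of degree $m$ in $\psi$ is $\frac1{m!}\sum_j\psi_{j_1}\cdots\psi_{j_m}E_{j_{(1)}}\cdots E_{j_{(m)}}$. Its upper right entry gives (4). Reversal replaces $\mathrm{alt}(j)$ by $d-\mathrm{alt}(j)$.

Next, $g(x,\Phi^0-\psi)=\frac i2\mathrm{tr}(ZU(x,-\psi))$. Expand this in the same way and use $ZW=W^{-1}Z$. Even degrees have trace zero. A tuple of odd length contributes $\cos((d-2\,\mathrm{alt}(j))\theta)$ with the coefficient in (4), where $x=\cos\theta$. ∎

We use the following known description of the maximal solution; see [9, Section 4.4] and [11, Theorems 4.1 and 6.2]. *If $\|f\|_\infty<1$, there is exactly one $\psi\in(-\frac\pi2,\frac\pi2)^n$ such that $G(\psi)=c$ and the polynomial $\bar a$ has no zero in the closed unit disc. This vector is symmetric, and $\Phi^*=\Phi^0-\psi$.*

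## 3 Strong convexity and convergence

In this section $f$ satisfies the hypothesis of Theorem 2. Define
$$\mathcal T(\psi,c)=\psi-DG(\psi)^\top(G(\psi)-c).$$
On $\mathcal V$, a gradient step is $\psi\mapsto(1-2\eta)\psi+2\eta\,\mathcal T(\psi,c)$, and the Hessian is $2(I-D\mathcal T)$. Here $D$ always differentiates in $\psi$.

### 3.1 Sketch of the proof

1. Repeated substitution of $\mathcal T$ into itself produces multilinear expressions in $c$. Those of degree at most $8L$ generate a convex set $\mathcal Z$.
2. By (2), each expression obeys the bound it would have if $\|c\|_1$ were $0.15$, although $\|c\|_1$ may be of order $\sqrt{d/\log d}$.
3. Unitarity shows that higher degrees contribute a small power of $n$.
4. A small neighborhood of $\mathcal Z$ is then invariant under $\mathcal T$, and $\mathcal T$ contracts it.

### 3.2 A moment inequality

Say that a multilinear map has *size at most $\nu$* if its values on tuples of coordinate vectors have norm at most $\nu$. We use the operator norm for matrix values and the $\ell^1$ norm for vector values.

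**Lemma 8.** *Let $Y$ be $m$-linear, with values in $N\times N$ complex matrices and size at most $\nu$. For each integer $q\ge1$, with $p=2qm$,*
$$\mathbb E\|Y(c,\dots,c)\|^{2q}\le\sqrt2\,N\nu^{2q}\big(p\,\sigma(f)^2/e\big)^{p/2}.$$

*Proof.* Bound $\|Y\|^{2q}$ by $\mathrm{tr}\,(Y^\dagger Y)^q$ and expand. The coefficient of each ordered product $c_{j_1}\cdots c_{j_p}$ has modulus at most $N\nu^{2q}$. By (2), the expectation is at most $N\nu^{2q}\,\mathbb E(\sum_jc_j)^p$. Khintchine's inequality bounds the last moment by $(p-1)!!\,\sigma(f)^p$, and $(p-1)!!\le\sqrt2(p/e)^{p/2}$. ∎

### 3.3 Construction of the convex set

An entire function of $(\psi,c)$ has *majorant* $\sum y_{ij}s^iu^j$ if its part of bidegree $(i,j)$ comes from a multilinear map of size at most $y_{ij}$. We take these maps symmetric in the $\psi$ arguments, which does not increase their size.

By (4), $G$ has majorant $\sinh s$. For fixed $j_1,\dots,j_{2i}$, the map $k\mapsto\mathrm{alt}(k,j_1,\dots,j_{2i})$ has slope $\pm1$ on each of $2i+1$ intervals. Its matrix therefore has column sums one and row sums at most $2i+1$. Put
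$$\chi(s)=\sum_i\frac{(2i+1)s^{2i}}{(2i)!}=\cosh s+s\sinh s,\qquad\omega(s,u)=\chi(s)(\sinh s+u)-s .$$
Then $DG-I$ has majorant $\chi-1$, and $\mathcal T$ has majorant $\omega$. The matrix $D\mathcal T$ is symmetric, and so are the values of its polarizations. Their operator norms are thus at most their $\ell^1\to\ell^1$ norms, so $D\mathcal T$ has majorant $\partial_s\omega$. Finally, $P_{<k}(z)-I$ has majorant $e^s-1$, and $\mathrm{diag}(\psi)$ has majorant $s$.

Write
$$\mathcal T(\psi,c)=c+\sum_{m\ge3\text{ odd}}\big(N_m(\psi,\dots,\psi)+N_m'(\psi,\dots,\psi;c)\big)$$
with $m$-linear maps $N_m$ and $N'_m$. Define *terms* recursively, as formal expressions. The symbol $c$ is a term. If the $\xi_i$ are terms, so are $N_m(\xi_1,\dots,\xi_m)$ and $N_m'(\xi_1,\dots,\xi_{m-1};c)$.

The *degree* of a term is the number of occurrences of $c$ in it. Its *weight* is the product of the coefficients of $\omega$ belonging to the maps that occur in it. The weight bounds the size of the term as a multilinear function of $c$. Every term takes its value in $\mathcal V$, because $\mathcal T$ commutes with reversal.

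The series $w(u)=\sum_\xi\mathrm{weight}(\xi)\,u^{\deg\xi}$ is the increasing limit of $w_{i+1}=\omega(w_i,u)$ with $w_0=0$. Hence $w(u)\le s$ whenever $\omega(s,u)\le s$. Direct evaluation gives $\omega(\frac16,0.15)<0.165$ and $\omega(\frac13,0.225)<0.327$, and then
$$w(0.15)\le\tfrac16,\qquad w(0.225)\le\tfrac13,\qquad\partial_s\omega(\tfrac16,0.15)<0.22,\qquad\chi(\tfrac16)<1.05 .\tag{5}$$

Let $M=\lfloor8L\rfloor$, and define
$$\mathcal Z=\Big\{\sum_{\deg\xi\le M}\lambda_\xi\xi:|\lambda_\xi|\le1\Big\},\qquad\mathcal B=\{v\in\mathcal V:\|v\|\le n^{-1.6}\},\qquad\mathcal K=\mathcal Z+\mathcal B .$$

### 3.4 Bounding the Taylor coefficients and the remainder

Given real $\lambda$ and $\lambda_\xi$ of modulus at most $\kappa\le1$, make the substitution
$$(\psi,c)\leftarrow\Big(\sum_{\deg\xi\le M}\lambda_\xi\tau^{\deg\xi}\xi,\ \lambda\tau c\Big).$$
Each function $Y$ above becomes a power series $\sum Y_m\tau^m$ in a real variable $\tau$. Write $[Y]=\sum_{m\le M}Y_m\tau^m$ and $\|Y\|_{(\rho)}=\sum\rho^m\|Y_m\|$. This norm is submultiplicative.

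**Lemma 9.** *Let $Y$ be an $N\times N$ matrix function with majorant $y$. Except with probability $O(NLn^{-2.54})$, for all choices of the $\lambda$'s and all $\rho\le\frac32$,*
$$\|[Y]\|_{(\rho)}\le y\big(w(0.15\rho),\,0.15\rho\big).$$
*If $y$ has no terms of degree less than two, the right side may be multiplied by $\kappa^2$.*

*Proof.* Fix $1\le m\le M$, and let $\nu_m$ be the coefficient of $u^m$ in $y(w(u),u)$. The coefficient $Y_m$ is a finite sum of $m$-linear expressions in $c$, each multiplied by a product of $\lambda$'s. Their sizes add up to at most $\nu_m$. Let $\Sigma_m$ be the sum of their norms, which does not depend on the $\lambda$'s.

Take $q=\lfloor M/m\rfloor$, so that $p=2qm\in[8L,16L]$. Note that $19^2e\,(0.15)^2>22$. Lemma 8 and the inequalities of Minkowski and Markov give
$$\mathbb P\big(\Sigma_m>\nu_m0.15^m\big)\le\sqrt2\,\big(p/(22L)\big)^{p/2}\le\sqrt2\,n^{-2.54}.$$
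The middle expression is log-convex in $p$, so the last bound need only be checked at $p=8L$ and $p=16L$. A union bound over $m$ proves the first claim. In the second case, each product contains at least two $\lambda$'s. ∎

Apply Lemma 9 to $D\mathcal T$, to $DG-I$ and to $\mathrm{diag}(\psi)$. Apply it also to the direct sum of the matrices $P_{<k}(z)-I$ over $k\le n$ and $10n$ equally spaced points $z$, for which $N=O(n^2)$. By Bernstein's inequality, the supremum of a Taylor coefficient over the circle is at most $\frac32$ times its maximum over these points. By (5), with probability $1-O(n^{-1/2})$, for all $k$ and $z$,
$$\|[D\mathcal T]\|_{(1)}\le0.22\kappa^2,\qquad\|[DG]-I\|_{(1)}\le0.05,\qquad\|[P]-I\|_{(1)}\le0.28,\tag{6}$$
$$\|\psi_k\|_{(3/2)}\le\tfrac13,\qquad\|[P_{<k}]\|_{(3/2)}\le2 .\tag{7}$$
The rest of the section takes place on this event.

**Lemma 10.** *At $\tau=1$, each entry of $P_{<k}$, $DG$, $\mathcal T$ and $D\mathcal T$ differs from its truncation by $O(n^{-2.2})$, uniformly in $z$ and the $\lambda$'s.*

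*Proof.* Put $\varepsilon=(2/3)^{M+1}\le n^{-3.2}$. Any series satisfies $\|Y-[Y]\|_{(1)}\le\varepsilon\|Y\|_{(3/2)}$. We have $[P_{\le k}]=\big[[P_{<k}]e^{\psi_kE_k}\big]$, so (7) gives
$$\big\|[P_{\le k}]-[P_{<k}]e^{\psi_kE_k}\big\|_{(1)}\le4\varepsilon .$$
At $\tau=1$ the factors $e^{\psi_kE_k}$ are unitary. The errors therefore add, and $\|P_{<k}-[P_{<k}]\|\le4n\varepsilon$.

Since $[Y_1\cdots Y_r]=[[Y_1]\cdots[Y_r]]$, an error bound $O(n\varepsilon)$ follows for any product of boundedly many entries of the $P_{<k}$ and their conjugates. With $\Gamma_k=P_{<k}E_kP_{<k}^\dagger$,
$$\partial_kP=\Gamma_kP,\qquad\partial_j\partial_kP=\Gamma_j\Gamma_kP\quad(j\le k).$$
By Parseval's identity, each entry of $DG$, $\mathcal T-\psi$ and $D\mathcal T-I$ is a sum of boundedly many integrals of such products. The only other factors are powers of $z$ and at most one copy of $\lambda\tau\sum c_jz^{\pm j}$, whose $L^1$ norm is at most $|\tau|$. The claim follows. ∎

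### 3.5 Proofs of Theorem 2 and its corollaries

For real $\psi$, every partial derivative of $P$, of any order, is unitary. Hence $P$, $DG$ and $D\mathcal T$ are Lipschitz with constant $O(n^{3/2})$, and adding a vector of $\mathcal B$ changes them by $o(1)$. With (6), (7) and Lemma 10, we obtain for $\psi\in\kappa\mathcal K$ and $|\lambda|\le\kappa$
$$\|D\mathcal T(\psi,\lambda c)\|\le0.22\kappa^2+o(1),\qquad\max\big\{\|DG-I\|,\ |a-1|,\ |\psi_k|\big\}\le\tfrac12 .\tag{8}$$

At $\tau=1$, the truncation $[\mathcal T]$ is a linear combination of the terms of degree at most $M$. The term $c$ has coefficient $\lambda$. Every other term occurs once, with a product of at least three $\lambda$'s as its coefficient. By Lemma 10 the truncation error has norm $O(n^{-1.7})$, so it lies in $o(1)\mathcal B$. Together with (8), this gives
$$\mathcal T(\kappa\mathcal K,\lambda c)\subset\max\{|\lambda|,\kappa^3\}\,\mathcal Z+(0.22\kappa^3+o(1))\,\mathcal B .\tag{9}$$

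*Proof of Theorem 2.* Take $\kappa=1$. By (8) and (9), $\mathcal T$ maps the compact convex set $\mathcal K$ into its interior, and $\|D\mathcal T\|\le\frac14$ there. This gives the Hessian bounds on $\Phi^0-\mathcal K$, and a unique fixed point $\psi^*$.

Since $DG(\psi^*)$ is invertible, $G(\psi^*)=\lambda c$. Since $|a-1|\le\frac12$ on the circle, we have $|b|<1$ there, and $\bar a$ has no zero in the closed disc. Thus $\Phi^0-\psi^*$ is the maximal solution.

A gradient step is a convex combination of the identity and $\mathcal T$. It preserves $\mathcal K$ and has Lipschitz constant at most $1-2\eta+\eta/2$. ∎

*Proof of Corollary 3.* Let $\kappa$ be small in terms of $m$, and put $\delta_m=\kappa/38$. The targets in question have the form $\lambda f$ with $|\lambda|\le\kappa/2$ and $f$ as in Theorem 2. The set $\mathcal C=\kappa\mathcal K$ is convex and symmetric about $0$. By (8) and (9), $\mathcal T(\mathcal C)\subset\frac12\mathcal C$ and $\|D\mathcal T\|\le\kappa^2$ on $\mathcal C$.

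Put $r_\ell=\psi^\ell-\mathcal T\psi^\ell$, $s_\ell=\psi^{\ell+1}-\psi^\ell$ and $y_\ell=r_{\ell+1}-r_\ell$. The method stops if $r_\ell=0$. Otherwise it sets $s_\ell=-H_\ell r_\ell$, where $H_\ell$ is obtained from $I$ by the updates
$$H\mapsto\Big(I-\frac{s_iy_i^\top}{s_i^\top y_i}\Big)H\Big(I-\frac{y_is_i^\top}{s_i^\top y_i}\Big)+\frac{s_is_i^\top}{s_i^\top y_i}$$
for the last $\min(m,\ell)$ pairs. We show by induction that $\psi^\ell\in\mathcal C$ and $\|r_\ell\|=O_m(\kappa^2)\|r_{\ell-1}\|$.

Assume this up to $\ell$. Then $\|y_i-s_i\|\le\kappa^2\|s_i\|$ for $i<\ell$. An update with $y_i=s_i$ fixes $I$, so $\|H_i-I\|=O_m(\kappa^2)$ for $i\le\ell$. In particular $\|s_i\|\ge\frac12\|r_i\|$.

Expanding the updates writes $(H_\ell-I)r_\ell$ as a combination of the stored $s_i$ and $y_i$, with coefficients $O_m(\|r_\ell\|/\|s_i\|)=O_m(\kappa^2)$. Since $s_i\in2\mathcal C$ and $y_i\in3\mathcal C$,
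$$\psi^{\ell+1}=\mathcal T\psi^\ell-(H_\ell-I)r_\ell\in\mathcal C .$$
Finally, $r_{\ell+1}=(I-H_\ell)r_\ell+(y_\ell-s_\ell)$ has norm $O_m(\kappa^2)\|r_\ell\|$. This closes the induction, and $r_\ell\to0$ forces $\psi^\ell\to\psi^*$. ∎

*Proof of Corollary 4.* By (3), every multiple $f$ of $h$ satisfies $\sigma(f)\sqrt L\le\frac{20}{19}\|f\|_\infty$, except with probability $O(1/n)$. Conditionally on the absolute values of its coefficients, $h$ has random signs. Apply the two preceding proofs to $h/(19\sigma(h)\sqrt L)$. Both are uniform in $\lambda$. ∎

## 4 Hessian matrix at the maximal solution

We first bound $DG$ and its inverse by the norm of a single matrix $\mathcal U$. We then show that the Taylor series of $\mathcal U$ can be cut off at degree about $\sqrt L$, where moment estimates detect the exact size of $\|f\|_\infty$.

In Sections 4.1 and 4.2, $f$ is any target with $\|f\|_\infty\le\alpha$, and $\psi=\Phi^0-\Phi^*$. Thus $b=\sum c_jz^j$. The minimum modulus principle gives $\mu\ge\sqrt{1-\alpha^2}$.

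### 4.1 The Jacobian matrix and its inverse

On $\mathbb C^2$-valued $L^2$ functions on the circle, let
$$A=\begin{pmatrix}0&b\\\bar b&0\end{pmatrix},\qquad S=I-A .$$
Let $\Pi_k$ project onto the pairs whose components have frequencies $(\ge k,\ \ge0)$. Since $\|A\|\le\alpha$, the equations $\Pi_kSx_k=(0,1)$ and $\Pi_kSy_k=(z^k,0)$ have unique solutions in the range of $\Pi_k$, namely
$$x_k=\sum_{m\ge0}(\Pi_kA)^m(0,1),\qquad y_k=\sum_{m\ge0}(\Pi_kA)^m(z^k,0).\tag{10}$$
The next lemma is a form of the Riemann–Hilbert factorization of [8, 9].

**Lemma 11.** *For every integer $k$,*
$$x_k=\frac{(b_{\ge k},\ \bar a_{<k})}{\mu_{\ge k}\,\bar a},\quad Sx_k=\frac{(-b_{<k},\ a_{\ge k})}{\mu_{\ge k}},\quad y_k=\frac{z^k(\bar a_{>k},\ \bar b_{\le k})}{\mu_{\le k}\,\bar a},\quad Sy_k=\frac{z^k(a_{\le k},\ -\bar b_{>k})}{\mu_{\le k}} .$$

*Proof.* If $P=P_IP_J$, the entries of $P_J=P_I^{-1}P$ and $P_I=PP_J^{-1}$ give
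$$S(b_J,\bar a_I)=\bar a\,(-b_I,a_J),\qquad S(\bar a_J,\bar b_I)=\bar a\,(a_I,-\bar b_J).$$
The function $1/\bar a$ is bounded and has nonnegative frequencies. So the stated vectors lie in the range of $\Pi_k$ and solve the defining equations. ∎

Using pointwise tensor products, define
$$u_k=z^{-k}x_k\otimes x_{k+1},\qquad v_k=z^{1-k}y_{k-1}\otimes y_k .$$
Let $\mathcal U$ be the operator from $\mathbb C^{2n}$ to $\mathbb C^4$-valued $L^2$ functions whose columns are $u_0,\dots,u_d,v_0,\dots,v_d$.

**Lemma 12.** *We have $\|DG\|\le4\|\mathcal U\|+(1-\alpha^2)^{-1/2}$ and $\|DG^{-1}\|\le3(1-\alpha^2)^{-1/2}\|\mathcal U\|$.*

*Proof.* Since $E_k^2=-I$, we have $P_{\le k}E_kP_{\ge k}=\cos\psi_k\,\partial_kP-\sin\psi_k\,P$. The upper right entry of the left side is $z^ka_{\le k}\bar a_{\ge k}-z^{-k}b_{\le k}b_{\ge k}$. By Lemma 11,
$$\partial_kb=b\tan\psi_k+\mu_{>k}^2\Big(a\,\overline{((S\otimes I)u_k)_{22}}+\bar a\,((I\otimes S)u_k)_{11}\Big).$$
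The first bound follows from $\|S\|\le2$ and $\sum\tan^2\psi_k\le\mu^{-2}$.

For the second, the coefficient of $z^k$ in the first component of $x_k$ is $\mu^{-1}\tan\psi_k$. Lemma 11 remains valid under small real changes of $\psi$. Differentiating in a direction $\dot\psi$ gives $\Pi_kS\dot x_k=\Pi_k\dot Ax_k$. Pair this with $y_k$, and use Lemma 11 to express $\bar y_k$ through $Sx_{k+1}$. The result is
$$\mu\,(\mu^{-1}\tan\psi_k)^{\displaystyle\cdot}=\mu\langle y_k,\dot Ax_k\rangle=\mu_{>k}^2\int\frac{\dot b\,((I\otimes S)u_k)_{22}-\overline{\dot b}\,((I\otimes S)u_k)_{11}}{a}.$$
As a vector indexed by $k$, the right side has norm at most $2\sqrt2(1-\alpha^2)^{-1/2}\|\mathcal U\|\,\|\dot b\|$. The left side is $(\mathrm{diag}(\sec^2\psi_k)+tt^\top)\dot\psi$ with $t_k=\tan\psi_k$, so its norm is at least $\|\dot\psi\|$. Finally, $\|\dot b\|=\|DG\,\dot\psi\|$. ∎

### 4.2 A stability estimate

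Put $\mathbf S=S\otimes S$, so that $(1-\alpha)^2\le\mathbf S\le4$. Let $Q_k$ project onto the functions whose components $11,12,21,22$ have frequencies $(\ge k,\ \ge0,\ \ge1,\ \ge-k)$. Both $u_k$ and $v_k$ lie in its range.

By Lemma 11, the frequencies of $\mathbf Su_k$ are $(\le k-1,\ \le-1,\ \le0,\ \le-k)$. Those of $\mathbf Sv_k$ are $(\le k,\ \le-1,\ \le0,\ \le-k-1)$. Reading off the one surviving coefficient gives
$$Q_k\mathbf Su_k=z^{-k}e_{22},\qquad Q_k\mathbf Sv_k=z^ke_{11}.\tag{11}$$

**Lemma 13.** *Let $\tilde{\mathcal U}$ have columns $\tilde u_k,\tilde v_k$ in the range of $Q_k$. Let $\mathcal R$ have as its columns their residuals in (11). Then*
$$\|\mathcal U-\tilde{\mathcal U}\|\le\|\mathcal R\|\big((1-\alpha)^{-2}+O(L)\|\mathcal U\|^2\big).$$

*Proof.* Let $R_k$ be the inverse of $Q_k\mathbf SQ_k$ on the range of $Q_k$, extended by zero. Each column of $\mathcal U-\tilde{\mathcal U}$ is $R_k$ applied to the corresponding residual.

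Removing a unit vector $e$ from the range replaces such an inverse $R$ by $R-(Re)(Re)^\dagger/\langle e,Re\rangle$, and here $\langle e,Re\rangle\ge\frac14$. Removing $z^ke_{11}$ from $Q_k$ gives the same projection as removing $z^{-k-1}e_{22}$ from $Q_{k+1}$. By (11),
$$R_k=R_0+\sum_{1\le j\le k}\rho_j\,u_ju_j^\dagger-\sum_{0\le j<k}\rho_j'\,v_jv_j^\dagger,\qquad0<\rho_j,\rho_j'\le4 .$$
Therefore
$$\mathcal U-\tilde{\mathcal U}=R_0\mathcal R+\mathcal U\,\mathcal D\,\triangle(\mathcal U^\dagger\mathcal R),$$
where $\mathcal D$ is diagonal with $\|\mathcal D\|\le4$, and $\triangle$ takes a triangular part of each of the four $n\times n$ blocks. Triangular truncation increases the operator norm by a factor $O(L)$ at most [17]. ∎

### 4.3 Bounding the low-order coefficients

Fix $\beta=(1+\alpha)/2$ and $\alpha'=(\alpha+\beta)/2$, and now let $M=\lceil\sqrt L\rceil$. From here on, $c$, $b=\sum c_jz^j$ and $A$ are formed from the Gaussian target $f^\circ=\alpha'h/\sqrt{2L}$.

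Let $B$ be a product of $m$ factors, each equal to $b$ or $\bar b$, and fix a sign $\pm$. Expand $z^{\pm k}B$ into monomials $c_{j_1}\cdots c_{j_m}z^l$. Call a matrix with columns indexed by $0\le k\le d$ *dominated of degree $m$* if its $k$th column is obtained by deleting some of these monomials, by a rule that does not depend on $c$.

**Lemma 14.** *There is $\gamma'>0$, depending only on $\alpha$, such that each dominated matrix $Y$ of degree $m\le M+2$ satisfies $\|Y\|\le\beta^m$, except with probability $O_\alpha(n^{-\gamma'})$.*

*Proof.* The case $m=0$ is trivial. Otherwise take $q=\lfloor L/m\rfloor$ and $p=2qm$, so that $2L-2M-4\le p\le2L$. By (2), $\mathbb E\,\mathrm{tr}\,(Y^\dagger Y)^q$ can only increase if we restore the deleted monomials and let all column indices but one range over $\mathbb Z$. Hence
$$\mathbb E\|Y\|^{2q}\le n\,\mathbb E\int|b|^p .$$

The variance of $h(\cos\theta)$ is $\frac n{2\tilde d}(1+\Delta)\le1+|\Delta|$, where $\Delta=\sin(2n\theta)/(n\sin2\theta)$. We have $|\Delta|\le1$, and the mean of $|\Delta|$ is $O(L/n)$. By convexity, $(1+|\Delta|)^{p/2}\le1+2^L|\Delta|$. Since $2^L=n^{\log2}$, the mean of this is at most $2$ for large $n$. The Gaussian moment formula now gives
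$$n\,\mathbb E\int|b|^p\le3n\,\alpha'^p\Big(\frac p{2eL}\Big)^{p/2}\le3e^{M+2}\alpha'^p .$$
By Markov's inequality, $\mathbb P(\|Y\|>\beta^m)\le3e^{M+2}(\alpha'/\beta)^p=n^{-2\log(\beta/\alpha')+o(1)}$. ∎

### 4.4 Proof of Theorem 5

By (3), the multiples of $h$ with maxnorm at most $\alpha$ are the targets $\tau f^\circ$ with $|\tau|\le\tau_0$, for some $\tau_0\le1$. For these targets $S=I-\tau A$. The matrix $\mathcal U(\tau)$ is continuous on this interval, by (11). Let $\mathcal U_m$ be its Taylor coefficients at $\tau=0$.

By (10), the $u$ columns of $\mathcal U_m$ are
$$\sum_{i+j=m}z^{-k}\,(\Pi_kA)^i(0,1)\otimes(\Pi_{k+1}A)^j(0,1).$$
Each summand occupies one of the four components. It defines a dominated matrix of degree $m$, because the projections only delete monomials. The same holds for the $v$ columns. So $\mathcal U_m$ is a sum of $2(m+1)$ dominated matrices.

Put $\tilde{\mathcal U}=\sum_{m\le M}\tau^m\mathcal U_m$. Since $\mathbf S$ is quadratic in $\tau$, comparing coefficients in (11) gives the residual
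$$\mathcal R=\tau^{M+1}\mathcal U_{M+1}-\tau^{M+2}\mathcal U',$$
where $\mathcal U'$ is obtained by applying $Q_k(A\otimes A)$ to the columns of $\mathcal U_M$ with index $k$. Thus $\mathcal U'$ is a sum of $2(M+1)$ dominated matrices of degree $M+2$.

Apply Lemma 14 to all these $O(M^2)$ matrices. Except with probability $O_\alpha(n^{-\gamma'/2})$, for all $|\tau|\le\tau_0$,
$$\|\tilde{\mathcal U}\|\le\sum_{m\ge0}2(m+1)\beta^m=\frac8{(1-\alpha)^2}=:K,\qquad\|\mathcal R\|\le4(M+2)\beta^M=o(1/L).$$
Lemma 13 now gives $\|\mathcal U(\tau)\|\le K+o(1)(1+\|\mathcal U(\tau)\|^2)$, uniformly in $\tau$. For large $n$ this excludes the value $\|\mathcal U(\tau)\|=K+1$. Since $\|\mathcal U(0)\|=1$, continuity yields $\|\mathcal U(\tau)\|<K+1$ on the whole interval.

By Lemma 12, $\|DG\|=O((1-\alpha)^{-2})$ and $\|DG^{-1}\|=O((1-\alpha)^{-5/2})$. The Hessian at $\Phi^*$ is the restriction of $2DG^\top DG$ to $\mathcal V$, and the theorem follows. ∎

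## 5 Random initial guesses

*Proof of Theorem 6.* Put $m=\lfloor(d-1)/2\rfloor$ and $Y=e^{i\phi_0Z}W\cdots We^{i\phi_mZ}$. By symmetry, $U=YJY^\top$, where $J$ is $W$ or $We^{i\phi_{m+1}Z}W$. Regard these matrices as functions of $\theta$, with the $L^2$ Frobenius norm. Split $Y=Y_{\rm lo}+Y_{\rm hi}$, where $Y_{\rm hi}$ contains the frequencies of modulus greater than $\kappa d/3$.

In the eigenbasis of $X$, the matrix $W$ is $\mathrm{diag}(e^{i\theta},e^{-i\theta})$ and $Z$ exchanges the two basis vectors. Expand each $e^{i\phi Z}$ as $\cos\phi+iZ\sin\phi$. The $2^{m+1}$ resulting products of sines and cosines are orthogonal over the random phases, and have equal norms. Their frequencies in $\theta$ are distributed as a sum of $m$ independent signs. Hoeffding's inequality gives
$$\mathbb E\|Y_{\rm hi}\|^2\le4e^{-\kappa^2d/9}.$$

Each phase enters $Y_{\rm hi}$ only through $e^{\pm i\phi_j}$. So every partial derivative of $Y_{\rm hi}$ in the phases has the same mean square as $Y_{\rm hi}$. Taylor expansion and the Cauchy–Schwarz inequality give
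$$\mathbb E\sup_{\|v\|\le\gamma\sqrt d}\|Y_{\rm hi}(\Phi+v)\|\le\sum_{j\ge0}\frac{(\gamma\sqrt d\sqrt{m+1})^j}{j!}\,2e^{-\kappa^2d/18}\le2e^{\gamma d-\kappa^2d/18}.$$
By Markov's inequality, the supremum is at most $e^{-\kappa^2d/50}$, except with probability $2e^{-\gamma d}$.

For large $d$, the matrix $Y_{\rm lo}JY_{\rm lo}^\top$ has degree at most $\kappa d$. It differs from $U$ by at most $2\sqrt2\|Y_{\rm hi}\|$ in $L^1$. Throughout the ball we therefore have
$$\|g_{>\kappa d}\|_T=O(\sqrt d)\,e^{-\kappa^2d/50}\le e^{-\gamma d},$$
which proves (1).

Finally, $F\le4$ when $\|f\|_\infty\le1$, so the decrease condition gives $\sum_i\eta_i\|\nabla F(\Phi^i)\|^2\le16$. By the Cauchy–Schwarz inequality, $\ell$ steps travel a distance of at most $\sqrt{8\ell}$. They stay in the ball while $\ell\le\gamma^2d/8$. ∎
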